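# REDUCING COMPLEX-VALUED TO REAL-VALUED SPARSE RECOVERY WITHOUT A SPARK CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A complex-valued linear system can be rewritten as a real-valued system of twice the size, but the two may have different sparsest solutions. Sharif-Nassab, Kharratzadeh, Babaie-Zadeh and Jutten showed that one random phase makes them agree if the sparsity is below half the spark of the matrix. We show that with an independent phase for each column, no such condition is needed. For every consistent system, with probability one, the minimum real sparsity is exactly twice the minimum complex sparsity, and one minimizer is unique if and only if the other is.

The reduction also tolerates noise. With high probability, every real $K$-sparse vector meeting a prescribed residual tolerance can be pruned to a complex $k$-sparse vector, for any given $k$ with $\lfloor K/2\rfloor\le k<K$. The tolerance grows by a factor that does not depend on the entries of the system. For fixed $K$ and failure probability, this factor is $O(m^{K/(2k+2-K)})$, where $m$ is the number of unknowns, and the exponent is optimal whenever it is an odd integer. Finally, we raise the constant in the coherence guarantee for linear programming from $1/4$ to $\sqrt2-1$, which is sharp for fixed phases.

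## 1. INTRODUCTION

Let $A\in\mathbb C^{n\times m}$ and $x\in\mathbb C^n$ be given, with $m>n$. Sparse recovery asks for a solution of

$$As=x \tag{1}$$

whose number $\|s\|_0$ of nonzero entries is as small as possible. Write $\mathit{Spark}(A)$ for the size of the smallest linearly dependent set of columns. A solution with $\|s\|_0<\frac12\mathit{Spark}(A)$ is the unique sparsest one [2, 3].

Many solvers accept only real data. To use them on (1), define, for matrices and vectors respectively,

$$\mathcal R(A)=\begin{bmatrix}\operatorname{Re}A&-\operatorname{Im}A\\ \operatorname{Im}A&\operatorname{Re}A\end{bmatrix},\qquad \mathcal R(x)=\begin{bmatrix}\operatorname{Re}x\\ \operatorname{Im}x\end{bmatrix},$$

so that $\mathcal R(As)=\mathcal R(A)\mathcal R(s)$. A nonzero complex entry becomes either one or two nonzero real entries, so $\mathcal R$ need not preserve sparsest solutions. The best general guarantee that we know is the following.

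**Theorem 1** ([1, Theorem 4]). Let $s^*$ solve (1), with $\|s^*\|_0<\frac12\mathit{Spark}(A)$, and let $\alpha$ be uniform on the unit circle. Almost surely, $\mathcal R(\alpha s^*)$ is the unique sparsest solution of $\mathcal R(A)y=\mathcal R(\alpha x)$.

The spark condition, however, is far from necessary for uniqueness. If $\mathit{Spark}(A)=n+1$, almost every vector on a support of size $n-1$ is the unique sparsest solution of its system. Also, one repeated column reduces the spark to at most two, even if that column plays no role in representing $x$. Moreover, Theorem 1 does not cover noisy data, or solvers that return a suboptimal solution.

Related work concerns special matrices or $\ell^1$ minimization. For real $A$, problem (1) is a joint sparse recovery problem. Mishali and Eldar [4] reduce such problems to a single system by a random combination, and Foucart and Gribonval [5] show that the real and complex null space properties of a real matrix coincide. For random complex matrices, the phase transitions of real and complex $\ell^1$ minimization are compared in [6, 7].

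In this paper we rotate each column by its own phase. The real system keeps its size $2n\times2m$, and the spark condition disappears (Theorem 2). A single phase cannot achieve this (Proposition 1). We then prove a quantitative version for noisy systems, with no condition on $A$ (Theorem 3), and a lower bound on its error factor (Theorem 4).

The dimension count behind Theorem 2 is of a classical kind. It is closely related to the Rado–Lovász theory of generic vectors in subspaces [8, 9] and to the study of the phase sets, or coamoebas, of linear spaces [10]. Such a count gives no error bounds, and Theorem 3 rests instead on a volume estimate for convex sets. Its pruning step adapts the greedy column removal of [11, 12].

Section 2 develops the approach for exact and noisy systems. Section 3 combines it with linear programming.

## 2. THE APPROACH

### 2.1. Main idea

We write $a_j$ for the columns of $A$, and $A_S$ for the submatrix with columns in $S$. For phases $\theta_1,\dots,\theta_m$, put $D=\operatorname{diag}(e^{\mathrm i\theta_j})$, $\tilde A=\mathcal R(AD)$ and $\tilde x=\mathcal R(x)$. Our real system is

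$$\tilde Ay=\tilde x. \tag{2}$$

To each $y\in\mathbb R^{2m}$ we associate $s=D\mathcal R^{-1}(y)$. This is a bijection, and $\|\tilde Ay-\tilde x\|_2=\|As-x\|_2$. Let $S$ be the support of $s$. Let $H\subseteq S$ consist of the indices $j$ for which exactly one of $y_j,y_{j+m}$ is nonzero. Then

$$\|y\|_0=2|S|-|H|, \tag{3}$$

and for $j\in H$ the entry $s_j$ is a nonzero real multiple of $e^{\mathrm i\theta_j}$ or of $\mathrm ie^{\mathrm i\theta_j}$.

**Definition 1.** Let $\mathbb F$ be the subfield of $\mathbb R$ generated by the real and imaginary parts of the entries of $A$ and $x$. The phases are *generic* if $\tan\theta_1,\dots,\tan\theta_m$ are finite and algebraically independent over $\mathbb F$.

By *random phases* we always mean independent phases, uniform on $[0,2\pi)$. They are generic with probability one, because there are countably many nonzero polynomials over $\mathbb F$ and each vanishes only on a null set.

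**Approach 1.**

Step 1) Draw random phases.

Step 2) Apply a real-valued solver to (2). Let $y$ be the solution it returns, and form $S$.

Step 3) Select a maximal independent set of columns of $A_S$, and solve (1) on these columns.

**Theorem 2.** Let (1) be consistent, let $k^*$ be the minimum of $\|s\|_0$ over its solutions, and let the phases be generic.

(a) The minimum of $\|y\|_0$ over the solutions of (2) is $2k^*$. From any solution $y$, Step 3 produces a solution of (1) with at most $\|y\|_0/2$ nonzero entries.

(b) System (2) has a unique sparsest solution $y^*$ if and only if (1) has a unique sparsest solution $s^*$. In that case $s^*=D\mathcal R^{-1}(y^*)$.

(c) $\mathit{Spark}(\tilde A)=2\,\mathit{Spark}(A)-1$.

The proof of Theorem 1 in [1] uses the fact that only finitely many solutions can compete with $s^*$. Beyond half the spark there may be a continuum of competitors. The next lemma shows that a competitor can save only one real entry for each real degree of freedom on its support.

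**Lemma 1.** For generic phases, every solution $y$ of (2) satisfies $\|y\|_0\ge2\operatorname{rank}A_S$. Every nonzero solution of $\tilde Ay=0$ satisfies $\|y\|_0\ge2\operatorname{rank}A_S+1$.

*Proof.* Put $r=\operatorname{rank}A_S$ and $d=2(|S|-r)$. The real and imaginary parts of $s_S$ satisfy a linear system over $\mathbb F$ of rank $2r$. They are therefore affine functions over $\mathbb F$ of $d$ of them, and they generate a field of transcendence degree at most $d$ over $\mathbb F$. For $j\in H$, this field contains $\tan\theta_j$, which equals $\operatorname{Im}s_j/\operatorname{Re}s_j$ or $-\operatorname{Re}s_j/\operatorname{Im}s_j$. Hence $|H|\le d$, and (3) gives the first claim.

In the homogeneous case the functions are linear, and the $d$ free coordinates are not all zero. Dividing by a nonzero one shows that the ratios above lie in a field generated over $\mathbb F$ by $d-1$ numbers. Hence $|H|\le d-1$. □

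*Proof of Theorem 2.* (a) Step 3 uses $\operatorname{rank}A_S$ columns, and their span contains $x$. By Lemma 1,

$$2k^*\le2\operatorname{rank}A_S\le\|y\|_0. \tag{4}$$

Conversely, by (3), a sparsest solution of (1) corresponds to a solution of (2) with at most $2k^*$ nonzero entries.

(b) By (a), distinct sparsest solutions of (1) give distinct sparsest solutions of (2). For the other direction, suppose that $s^*$ is unique, and let $y$ be any sparsest solution of (2). Then $\operatorname{rank}A_S=k^*$ by (4). Each maximal independent set of columns of $A_S$ carries a solution with at most $k^*$ nonzero entries, so it must be the support of $s^*$. No column of $A_S$ is zero, since $y$ is sparsest. Thus every column of $A_S$ belongs to such a set. It follows that $S$ is the support of $s^*$, and so $s=s^*$.

(c) If $\tilde Ay=0$ and $y\ne0$, the columns of $A_S$ are dependent, so $\operatorname{rank}A_S\ge\mathit{Spark}(A)-1$. Lemma 1 gives the lower bound. For the upper bound, take a sparsest nonzero null vector of $AD$, scale it so that one nonzero entry is real, and apply $\mathcal R$. □

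**Remark 1.** By (a), a real solver that comes within some factor of the minimum sparsity yields a complex solver with the same factor. By (c), phases that are generic for $(A,0)$ work simultaneously for all $s^*$ with $\|s^*\|_0<\frac12\mathit{Spark}(A)$, since then $2\|s^*\|_0<\frac12\mathit{Spark}(\tilde A)$. In Theorem 1, by contrast, the exceptional set of $\alpha$ depends on $x$.

**Remark 2.** If $A$ and $x$ have algebraic entries, one can take $\theta_j=\sqrt{p_j}$, where $p_j$ is the $j$th prime. These numbers are algebraic and linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem the $e^{2\mathrm i\theta_j}$ are algebraically independent, and hence so are the $\tan\theta_j$.

### 2.2. One phase is not enough

With a single phase, the bound of Theorem 1 cannot be improved.

**Proposition 1.** Let $\sigma$ and $k$ be integers with $\sigma/2\le k\le\sigma-2$. There is a system (1) with $\mathit{Spark}(A)=\sigma$ whose unique sparsest solution $s^*$ has $k$ nonzero entries, and for which the conclusion of Theorem 1 fails for almost every $\alpha$.

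*Proof.* Put $n=\sigma-1$, $x=(1,\dots,1)^T$, $u=(1,2,\dots,n)^T$ and $c=u+\mathrm ix$. The entries of $c$ are nonzero and distinct, so any $n$ columns of $[I,c,x]$ are independent. Let $A=[I,c,b_1,\dots,b_k]$, where $b_1+\dots+b_k=x$.

Consider $n$ columns of $[A,x]$ that omit some $b_l$. The other $b_j$ can be prescribed freely, so the determinant of these columns is a nonzero polynomial on the affine space $\sum_jb_j=x$. Choose the $b_j$ so that none of these determinants vanishes.

Any $n$ columns of $A$ are then independent: if they include all the $b_j$, a column operation replaces $b_k$ by $x$. Thus $\mathit{Spark}(A)=\sigma$. Since $k+1\le n$, no set of $k$ columns of $A$ that omits a $b_l$ has $x$ in its span. So the vector $s^*$ with coefficient one on each $b_j$ is the unique sparsest solution.

For almost every $\alpha$ we have $\|\mathcal R(\alpha s^*)\|_0=2k\ge\sigma$. However,

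$$\alpha x=\big((\operatorname{Re}\alpha)x-(\operatorname{Im}\alpha)u\big)+(\operatorname{Im}\alpha)c$$

is a different representation, with real coefficients on the $\sigma$ columns of $[I,c]$. □

### 2.3. A modified approach for noisy systems

With noise, the columns of $A_S$ may be only nearly dependent, and Step 3 must be replaced. We use greedy removal in the manner of [11, 12]. For a matrix $W$ with $q$ columns, let $\sigma_1(W)\ge\dots\ge\sigma_q(W)\ge0$ be the square roots of the eigenvalues of $W^HW$. Let $\mathbf 1$ denote the vector of ones.

**Lemma 2.** Let $W$ have $q>k$ columns. With one singular value decomposition and polynomially many arithmetic operations, one can find $c\in\mathbb C^q$ with $\|c\|_0\le k$ and

$$\|W(c-\mathbf 1)\|_2^2\le\frac{8q^2\,\sigma_{r+1}(W)^2}{k-r+1}\qquad\text{for all }0\le r\le k. \tag{5}$$

*Proof.* It suffices to treat each $r$ separately and keep the best result. Start with $c=\mathbf 1$ and $J=\{1,\dots,q\}$, and repeat the following while $|J|>k$.

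Let $P$ be the orthogonal projector onto the vectors that are supported in $J$ and orthogonal to the first $r$ right singular vectors of $W$. Its trace is at least $|J|-r$. Replace $c$ by $c-Pc$, which does not increase its norm. There is then an index $j\in J$ with $P_{jj}>0$ and $|c_j|^2/P_{jj}\le\|c\|_2^2/(|J|-r)$. Subtract $(c_j/P_{jj})Pe_j$ from $c$, which makes $c_j$ zero, and remove $j$ from $J$. By orthogonality, the subtraction increases $\|c\|_2^2$ by $|c_j|^2/P_{jj}$.

At the end, $c$ has at most $k$ nonzero entries, and

$$\|c\|_2^2\le q\prod_{l=k+1}^q\Big(1+\frac1{l-r}\Big)=\frac{q(q-r+1)}{k-r+1}\le\frac{2q^2}{k-r+1}.$$

The same bound holds for $\|\mathbf 1\|_2^2=q$. Since $c-\mathbf 1$ is orthogonal to the first $r$ right singular vectors, (5) follows. □

**Approach 2.**

Step 1) Fix a tolerance $\varepsilon$ and a target sparsity $k$, and draw random phases.

Step 2) Use a real-valued solver to find a sparse $y$ with $\|\tilde Ay-\tilde x\|_2\le\varepsilon$. Form $s$ and $S$.

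Step 3) If $|S|\le k$, return $\hat s=s$. Otherwise apply Lemma 2 to $W=[s_ja_j]_{j\in S}$, and return the vector $\hat s$ with entries $c_js_j$ on $S$ and zeros elsewhere.

**Theorem 3.** Let $A$ and $x$ be arbitrary, and fix $\varepsilon>0$ and $0<\delta<1$. Let $K,k$ be integers with $0\le\lfloor K/2\rfloor\le k<K\le2m$, and put

$$t=2k+2-K,\qquad \Gamma=500\Big(\frac Kt\Big)^{5/2}\Big(\frac{2em}K\Big)^{K/t}\delta^{-1/t}.$$

With probability at least $1-\delta$ over random phases, the following holds for every $y$ with $\|y\|_0\le K$ and $\|\tilde Ay-\tilde x\|_2\le\varepsilon$: the output of Step 3 satisfies

$$\|\hat s\|_0\le k\qquad\text{and}\qquad\|A\hat s-x\|_2\le\Gamma\varepsilon.$$

Note that $1\le t\le K$. The idea of the proof is that pruning can fail only if $W$ has $k+1$ large singular values. In that case there are $t$ phases that are confined to a small set once the others are fixed. Lemma 3 will identify these phases, and Lemma 4 will bound the measure of the set.

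**Lemma 3.** Let $W$ have $q$ columns, let $H$ be a set of column indices, and put $K'=2q-|H|$. Let $Q$ be the matrix of the positive semidefinite quadratic form

$$\zeta\longmapsto\min\{\|Wh\|_2^2:\ h\in\mathbb C^q,\ \operatorname{Im}h_H=\zeta\},\qquad\zeta\in\mathbb R^H.$$

Its eigenvalues, in decreasing order, satisfy $\lambda_p(Q)\ge\sigma_{\lceil(p+K')/2\rceil}(W)^2$ for $1\le p\le|H|$.

*Proof.* Identify $\mathbb C^q$ with $\mathbb R^{2q}$, and $\mathbb R^H$ with the subspace of imaginary coordinates indexed by $H$. The form $\|Wh\|_2^2$ has the eigenvalues $\sigma_j(W)^2$, each listed twice. Let $E$ be the span of its first $p+K'$ eigenvectors, with orthogonal projector $P_E$. Since $\mathbb R^H$ has codimension $K'$, we have $\dim(E\cap\mathbb R^H)\ge p$.

If $\zeta\in E\cap\mathbb R^H$ and $\operatorname{Im}h_H=\zeta$, then $\|\zeta\|_2^2=\langle h,\zeta\rangle=\langle P_Eh,\zeta\rangle$. Hence $\|P_Eh\|_2\ge\|\zeta\|_2$, and so $\|Wh\|_2\ge\sigma_{\lceil(p+K')/2\rceil}(W)\|\zeta\|_2$. The Courant–Fischer theorem completes the proof. □

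Below, products and quotients of vectors are taken entrywise. We use Brunn's theorem in the following form: the volume of parallel sections of an origin-symmetric convex body is an even, log-concave function of the offset.

**Lemma 4.** Let $\mathcal B\subseteq\mathbb C^t$ be a convex, origin-symmetric neighbourhood of zero. Let $z^0\in\mathbb C^t$ and $v>0$, and let $\Omega\subseteq[0,\pi)^t$ be measurable. Suppose that for each $\varphi\in\Omega$ there is $z\in z^0+\mathcal B$ such that each $z_j$ is a nonzero real multiple of $e^{\mathrm i\varphi_j}$ and

$$\operatorname{vol}_t\{\operatorname{Im}(g/z):g\in\mathcal B\}\le v.$$

Then $\operatorname{vol}_t(\Omega)\le(4e)^tv$.

*Proof.* First let $\mathcal B$ be bounded, and define

$$f(\varphi)=\frac1{\operatorname{vol}_{2t}(\mathcal B)}\int_{\{r\in\mathbb R^t:\ (r_je^{\mathrm i\varphi_j})_j\in z^0+2\mathcal B\}}\prod_j|r_j|\,dr.$$

Polar coordinates with signed radii give $\int_{[0,\pi)^t}f=4^t$. It is therefore enough to show that $f\ge e^{-t}/v$ on $\Omega$.

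Fix $\varphi\in\Omega$ and its point $z$, and let $C=(\mathcal B/z)\cap\mathbb R^t$. For $\xi\in C$, the point $z(\mathbf 1+\xi)$ lies in $z^0+2\mathcal B$. Hence

$$f(\varphi)\ge\frac{\prod_j|z_j|^2}{\operatorname{vol}_{2t}(\mathcal B)}\int_C\prod_j|1+\xi_j|\,d\xi=\frac{\operatorname{vol}_t(C)}{\operatorname{vol}_{2t}(\mathcal B/z)}\;\mathbb E\prod_j|1+\xi_j|,$$

where $\xi$ is uniform on $C$. By Brunn's theorem, $C$ is a largest section of $\mathcal B/z$ parallel to $\mathbb R^t$. Thus $\operatorname{vol}_{2t}(\mathcal B/z)\le v\operatorname{vol}_t(C)$.

By the same theorem, each $\xi_j$ has an even density that is nonincreasing on $[0,\infty)$. Its law is therefore a mixture of the laws of $wU$, with $w\ge0$ and $U$ uniform on $[-1,1]$. There are two cases:

- If $w\le1$, then $\mathbb E\ln|1+wU|\ge\mathbb E\ln(1-|U|)=-1$.
- If $w\ge1$, then $\mathbb E\ln|1+wU|\ge\mathbb E\ln|wU|\ge-1$. Indeed, among intervals of a given length, the one centred at zero minimizes the mean of $\ln|\cdot|$.

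Jensen's inequality now gives $\mathbb E\prod_j|1+\xi_j|\ge e^{-t}$, as required.

If $\mathcal B$ is unbounded, intersect it with the ball of radius $R$ and define $f_R$ accordingly. For each $\varphi\in\Omega$, the bound $f_R(\varphi)\ge e^{-t}/v$ holds for all large $R$. Fatou's lemma gives the claim. □

*Proof of Theorem 3.* Put $\Delta=0.86\,\Gamma\varepsilon$, so that $\Delta+\varepsilon\le\Gamma\varepsilon$. It suffices to bound the probability that some admissible $y$ has $\|A(\hat s-s)\|_2>\Delta$.

*Selecting $t$ indices.* Take such a $y$. Then $k<|S|\le K$, and (3) gives $|H|\ge2(k+1)-K=t$. Let $Q=Q(s)$ be the matrix of Lemma 3 for $W=[s_ja_j]_{j\in S}$. Here $K'=\|y\|_0\le K$. For $0\le l<t$,

$$\lambda_{t-l}(Q)\ge\sigma_{k+1-\lfloor l/2\rfloor}(W)^2\ge\frac{\Delta^2(\lfloor l/2\rfloor+1)}{8K^2}\ge\frac{\Delta^2(l+1)}{16K^2}.$$

The first inequality is Lemma 3, and the second is (5) with $r=k-\lfloor l/2\rfloor\ge0$. The principal minors of order $t$ of $Q$ add up to the $t$th elementary symmetric function of its eigenvalues, which is at least $\lambda_1\cdots\lambda_t$. Hence there is $T\subseteq H$ with $|T|=t$ whose principal submatrix $Q_T$ satisfies

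$$\det Q_T\ge\binom Kt^{-1}\Big(\frac\Delta{4K}\Big)^{2t}t!. \tag{6}$$

The unit ball of $\mathbb R^t$ has volume at most $(2\pi e/t)^{t/2}$. Also $t!\ge(t/e)^t$, $\binom Kt\le(eK/t)^t$ and $4\sqrt{2\pi}\,e^{3/2}<45$. So (6) implies

$$\operatorname{vol}_t\{\zeta:\langle Q_T\zeta,\zeta\rangle\le\varepsilon^2\}\le v:=\Big[45\Big(\frac Kt\Big)^{3/2}\frac\varepsilon\Delta\Big]^t. \tag{7}$$

*One support and one set $T$.* Fix a possible support of $y$, which determines $S$ and $H$, and fix $T\subseteq H$ with $|T|=t$. For $j\in H$, let $\varphi_j$ be $\theta_j$ or $\theta_j+\pi/2$ modulo $\pi$, according to whether the support contains $j$ or $j+m$. These angles are independent and uniform on $[0,\pi)$.

Let $\mathcal E$ be the event that some $s$ with support $S$ satisfies $\|As-x\|_2\le\varepsilon$, has $s_j\in\mathbb Re^{\mathrm i\varphi_j}$ for all $j\in H$, and obeys (6). This event is semialgebraic in the sines and cosines of the angles, so it is measurable.

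Condition on the angles indexed by $H\setminus T$. Define the real vector space

$$V=\{g\in\mathbb C^S:\ g_j\in\mathbb Re^{\mathrm i\varphi_j}\text{ for }j\in H\setminus T\}.$$

Let $s^0$ minimize $\|A_Sg-x\|_2$ over $g\in V$, and let

$$\mathcal B=\{g_T:\ g\in V,\ \|A_Sg\|_2\le\varepsilon\}.$$

This is a convex, symmetric neighbourhood of zero. Neither $s^0$ nor $\mathcal B$ depends on the angles indexed by $T$.

Let $s$ be a witness for $\mathcal E$. Then $s_S\in V$, and Pythagoras' theorem gives $\|A_S(s_S-s^0)\|_2\le\varepsilon$. Thus $s_T\in s^0_T+\mathcal B$.

Next, take $g\in V$ with $\|A_Sg\|_2\le\varepsilon$, and put $h=g/s_S$. Then $\|Wh\|_2\le\varepsilon$, and $\operatorname{Im}h$ vanishes on $H\setminus T$. By the definition of $Q$, the vector $\operatorname{Im}(g_T/s_T)$ lies in the ellipsoid of (7). So Lemma 4 applies with $z^0=s^0_T$ and $z=s_T$. After averaging over the conditioned angles, we obtain

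$$\mathbb P(\mathcal E)\le(4e/\pi)^tv.$$

*Union bound.* There are at most $(2em/K)^K$ supports of size at most $K$, and at most $(eK/t)^t$ sets $T$ for each. Since $45\cdot4e^2/\pi<430$, the failure probability is at most

$$\Big(\frac{2em}K\Big)^K\Big[430\Big(\frac Kt\Big)^{5/2}\frac\varepsilon\Delta\Big]^t=\delta.\qquad\square$$

**Remark 3.** A little slack in the sparsity makes $\Gamma$ polynomial in $m/K$. If $k\ge(1+\gamma)K/2$ with $\gamma>0$, and $\delta=e^{-K}$, then

$$\Gamma\le500\,\gamma^{-5/2}\,(2e^2m/K)^{1/\gamma}.$$

For fixed $\gamma$ and bounded $m/K$, this is a constant, however large or ill-conditioned $A$ is.

### 2.4. How large must the error factor be?

Without slack, $\Gamma$ is a high power of $m$. The next theorem shows that no other way of processing $y$ can avoid this.

**Theorem 4.** Fix $K,k,t$ as in Theorem 3, and let $\kappa$ be the largest odd integer not exceeding $K/t$. There is a constant $C_K$ such that, for all large $m$, some system with $m$ unknowns has both of the following properties.

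(a) Every $s$ with $\|s\|_0\le k$ satisfies $\|As-x\|_2\ge1/2$.

(b) With probability at least $1/2$ over random phases, some $y$ with $\|y\|_0\le K$ satisfies $\|\tilde Ay-\tilde x\|_2\le C_Km^{-\kappa}$.

For $\delta<1/2$, the exponent $K/t$ of $m$ in Theorem 3 is therefore optimal when it is an odd integer. It always exceeds the optimal exponent by less than two.

*Proof.* Write $\kappa=2g+1$. We first build one block. Let $B$ be a large constant, let $L$ be large in terms of $B$, and put

$$\eta_p=\frac BL\Big(\frac{8B}{L^2}\Big)^{p-1},\qquad\rho_p=4\eta_p.$$

In $\mathbb C^{g+1}$, with standard basis $e_0,\dots,e_g$, take $x=e_0+\mathrm i(e_1+\dots+e_g)$. As columns, take $L$ copies of $e_0$ and $L$ copies of each vector $e_p\pm\rho_pe_0$, $1\le p\le g$.

*Any $g$ columns leave a residual of at least $1/2$.* This is clear if they all vanish in some row $p\ge1$. Otherwise there is exactly one column $e_p\pm\rho_pe_0$ for each $p$. With the matching signs, all of them are orthogonal to $e_0-\sum_p(\pm\rho_p)e_p$. This vector has norm at most $2$ for large $L$, and its inner product with $x$ has modulus at least $1$.

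*With $\kappa$ real coefficients, the residual is usually at most $\eta_{g+1}$.* Except with probability at most $e^{-2B/\pi}$, some copy of $e_0$ has a phase congruent modulo $\pi$ to a number $\phi$ with $|\phi|\le B/L$. Multiply all equations by $e^{-\mathrm i\phi}$. One real coefficient on this copy can now cancel any real residual in row $0$.

The imaginary residual in row $0$ starts at $\tau_1=-\sin\phi$, so $|\tau_1|\le\eta_1$. Each other row has target $\sin\phi+\mathrm i\cos\phi$. At the cost of one real entry, a column with phase $\theta$ can carry any coefficient in $\mathbb R(u+\mathrm i)$, where $u=\cot(\theta-\phi)$. For the columns other than the copies of $e_0$, these $u$ are independent standard Cauchy variables.

We treat the rows $p=1,\dots,g$ in order. Suppose that the current imaginary residual $\tau_p$ in row $0$ satisfies $|\tau_p|\le\eta_p$. Put

$$\beta_\pm=\tfrac12(\cos\phi\pm\tau_p/\rho_p)\in[\tfrac14,1].$$

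To each copy of $e_p+\rho_pe_0$, with parameter $u$, assign $X=\beta_+u$. To each copy of $e_p-\rho_pe_0$, with parameter $u'$, assign $X'=\sin\phi-\beta_-u'$. Conditionally on the earlier steps, these variables are independent, and their densities on $[1,2]$ are at least an absolute constant $c_0>0$.

Split $[1,2]$ into $L$ equal cells. The expected number of cells containing an $X$ is at least $(1-e^{-c_0})L$. By the bounded differences inequality, the actual number is at least half of this with probability $1-o(1)$ as $L\to\infty$. In that case, the points of $[1,2]$ within $B/L^2$ of some $X\in[1,2]$ have total length at least $(1-e^{-c_0})B/(2L)$. So, except with probability $e^{-c_1B}+o(1)$ for an absolute $c_1>0$, there is a pair $X,X'\in[1,2]$ with $|X-X'|\le B/L^2$.

For this pair, $u\ge1$ and $u'\le0$. Thus $w=(X-X')/(u-u')$ satisfies $|w|\le B/L^2$. Give the two columns the coefficients

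$$(\beta_+-w)(u+\mathrm i)\qquad\text{and}\qquad(\beta_-+w)(u'+\mathrm i).$$

Their sum is $\sin\phi+\mathrm i\cos\phi$, so row $p$ is solved exactly. The imaginary residual in row $0$ becomes $\tau_{p+1}=2\rho_pw$, and $|\tau_{p+1}|\le\eta_{p+1}$. At the end we have used at most $2g+1$ real entries, and the residual is at most $\eta_{g+1}=O(L^{-\kappa})$.

*Assembling the blocks.* Since $K\equiv t\pmod2$, the number $K-\kappa t$ is even. Take the direct sum of $t$ blocks and of $(K-\kappa t)/2$ scalar equations $s_j=1$. Put $L=\lfloor m/K\rfloor-1$, and pad with zero columns to reach $m$ unknowns.

A residual below $1/2$ requires at least $t(g+1)+(K-\kappa t)/2=k+1$ complex entries, which proves (a). The real construction uses at most $\kappa t+(K-\kappa t)=K$ entries. If $B$ is large in terms of $K$, it succeeds in all blocks with probability at least $1/2$. This proves (b). □

## 3. RECOVERY BY LINEAR PROGRAMMING

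Minimizing $\|y\|_1$ subject to (2) is a linear program, whereas complex $\ell^1$ minimization is a second-order cone program. In this section the columns of $A$ have unit norm. Let $M=\max_{j\ne l}|a_j^Ha_l|$ be their mutual coherence, and put $N=1+1/M$.

The cone program recovers $s^*$ when $\|s^*\|_0<N/2$ [2, 3]. For the linear program, [1, Theorem 5] requires $\|s^*\|_0<N/4$. We improve the latter bound.

**Theorem 5.** Let $s^*$ solve (1), let $k=\|s^*\|_0\ge1$, and put $y^*=\mathcal R(D^{-1}s^*)$.

(a) If $k<(\sqrt2-1)N$, then for every choice of phases, including $D=I$, the vector $y^*$ is the unique minimum $\ell^1$ norm solution of (2). For phases fixed in advance, the constant $\sqrt2-1$ cannot be increased.

(b) For random phases and $0<\delta<1$, the vector $y^*$ is the unique minimizer with probability at least $1-\delta$, provided that

$$(1+4/\pi)k+\sqrt{2k\ln(4m/\delta)}<N.$$

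When $\ln(4m/\delta)=o(N)$, part (b) gives the asymptotic constant $\pi/(4+\pi)\approx0.440$. This exceeds the limit $\sqrt2-1\approx0.414$ for fixed phases.

*Proof.* Let $S$ be the support of $s^*$.

(a) Let $h\ne0$ satisfy $ADh=0$. As in [2, 3], taking the inner product with $a_j$ gives $|h_j|\le M(\|h\|_1-|h_j|)$, that is, $|h_j|\le\|h\|_1/N$. Since $|z|\le|\operatorname{Re}z|+|\operatorname{Im}z|\le\sqrt2|z|$,

$$\|y^*+\mathcal R(h)\|_1-\|y^*\|_1\ge\|h_{S^c}\|_1-\sqrt2\|h_S\|_1\ge\Big(1-\frac{(1+\sqrt2)k}N\Big)\|h\|_1>0.$$

For sharpness we may assume $D=I$, since a fixed $D$ can be absorbed into $A$. Take integers $N>k$, and let $v_1,\dots,v_N$ be the unit vertices of a regular simplex in $\mathbb R^{N-1}$. Their sum is zero and their coherence is $1/(N-1)$. For $j\le k$ put $a_j=e^{-\mathrm i\pi/4}v_j$ and $s_j^*=e^{\mathrm i\pi/4}$. For $j>k$ put $a_j=v_j$ and $s_j^*=0$.

Then $\|y^*\|_1=\sqrt2k$, while $x=-\sum_{j>k}a_j$ is a real representation of $\ell^1$ norm $N-k$. Unique recovery therefore fails whenever $k\ge(\sqrt2-1)N$.

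(b) We use Fuchs' criterion [13]. It states that $y^*$ is the unique minimizer if the columns of $\tilde A$ on its support are independent, and some vector in the range of $\tilde A^T$ equals $\operatorname{sgn}y^*$ on the support and has entries of modulus less than one elsewhere. Checking this criterion by a concentration inequality is a standard method; see [14].

The hypothesis gives $k<N$. The off-diagonal part of $G=A_S^HA_S$ has $\ell^1$ and $\ell^2$ operator norms at most $(k-1)M=1-M(N-k)$. Hence $G$ is invertible, and both norms of $G^{-1}$ are at most $1/(M(N-k))$.

Almost surely, $y_l^*$ and $y_{l+m}^*$ are both nonzero for all $l\in S$. Put

$$w_l=e^{\mathrm i\theta_l}\big(\operatorname{sgn}y^*_l+\mathrm i\operatorname{sgn}y^*_{l+m}\big)=\sqrt2\,\frac{s_l^*}{|s_l^*|}\,e^{\mathrm i\psi_l}.$$

The $\psi_l$ are independent and uniform on $[-\pi/4,\pi/4]$. So $|\mathbb Ew_l|=4/\pi$, and $w_l$ ranges over an arc of diameter $2$.

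Let $u=A_SG^{-1}w$. The vector $\tilde A^T\mathcal R(u)=\mathcal R(D^HA^Hu)$ equals $\operatorname{sgn}y^*$ on the support of $y^*$. For $j\notin S$, its two entries are the real and imaginary parts of $e^{-\mathrm i\theta_j}\beta^Hw$, where $\beta=G^{-1}A_S^Ha_j$ satisfies

$$\|\beta\|_1\le\frac k{N-k},\qquad\|\beta\|_2\le\frac{\sqrt k}{N-k}.$$

Given $\theta_j$, each part is a sum of independent terms lying in intervals of lengths $2|\beta_l|$, and its mean has modulus at most $(4/\pi)\|\beta\|_1$. By Hoeffding's inequality, except with probability $\delta/(2m)$, its modulus is at most

$$\frac{(4/\pi)k+\sqrt{2k\ln(4m/\delta)}}{N-k}<1.$$

A union bound over at most $2m$ entries completes the proof. □

## 4. CONCLUSIONS

With one random phase per column, every consistent complex sparse recovery problem is almost surely equivalent to a real one of twice the size. The reduction preserves uniqueness and approximation factors for the sparsity, and it needs no spark condition. For noisy systems, we bounded the growth of the residual independently of the entries of the matrix. For fixed sparsities, the exponent of $m$ in this bound is optimal when $K/t$ is an odd integer, and within two of optimal otherwise.

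These results transfer the performance of a real-valued solver; they do not make $\ell^0$ minimization tractable. When the solver is the linear program, the sharp coherence constant for fixed phases is $\sqrt2-1$. Random phases improve it asymptotically when $\ln(4m/\delta)=o(1/M)$, although our guarantee remains below the constant $1/2$ of the cone program.
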